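\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}

\title{Minimax Prediction of Sparse Count Data\\ Beyond the First Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Kullback--Leibler prediction of $n$ independent Poisson counts, at most $s$ of which have a nonzero mean. Yano, Kaneko and Komaki found the leading term of the minimax risk as $s/n\to0$. We show that the minimax risk equals an explicit one-dimensional maximum plus a positive remainder $s(s/n)^{\gamma+o(1)}$, where $\gamma=\{r/(r+1)\}^r$ and $r$ is the ratio of the current to the future exposure. An explicit Bayes predictive density has this accuracy. The result gives every logarithmic term of the minimax risk, and it gives the risk up to an additive $o(1)$ when $s\le n^\beta$ with $\beta<\gamma/(1+\gamma)$. In this range the additive price of not knowing a large $s$ converges to $\frac12\log[1+1/\{r(1-\gamma)\}]$. We also solve the problem exactly when the means are not too large, and reduce it to a univariate problem, with a bounded error, for all $1\le s\le n$.
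\end{abstract}

\noindent\textit{Keywords:} Adaptation; Higher-order asymptotics; Kullback--Leibler divergence; Least favorable prior; Poisson model; Sparsity.

\section{Introduction}

A predictive density assigns probabilities to future observations after the current ones have been seen. For a long vector of counts in which most entries are zero, the hard part of this task is to anticipate counts at places where none has yet occurred. Yano, Kaneko and Komaki \cite{YKK} showed that this part determines the leading term of the minimax Kullback--Leibler risk in sparse Poisson models. They also showed that many spike-and-slab priors attain the leading term, and observed that first-order minimaxity cannot choose among them.

The terms that a first-order analysis neglects are smaller than the leading term only by a logarithmic factor. Our aim is to find all of these terms, to find the exact polynomial order of what remains after them, and to construct predictive densities that are optimal to this accuracy, with and without knowledge of the sparsity.

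\subsection{Problem setting and contributions}

Fix $r\in(0,\infty)$. The current counts $X_i\sim\mathrm{Po}(r\theta_i)$ and the future counts $Y_i\sim\mathrm{Po}(\theta_i)$, $i=1,\ldots,n$, are all independent. Write $q(y\mid\theta)$ for the probability function of $Y$. The risk of a predictive density $\hat q(y;x)$ is
\[
R(\theta,\hat q)=\Ep_\theta\log\frac{q(Y\mid\theta)}{\hat q(Y;X)}.
\]
For an integer $1\le s\le n$, put
\[
\Theta[s]=\{\theta\in[0,\infty)^n:\#\{i:\theta_i>0\}\le s\},\qquad
\cR(\Theta[s])=\inf_{\hat q}\sup_{\theta\in\Theta[s]}R(\theta,\hat q).
\]
Throughout,
\[
\eta=\frac sn,\qquad L=\log\frac1\eta,\qquad
\gamma=\Big(\frac r{r+1}\Big)^r,\qquad \cC=\frac{\gamma}{r+1},\qquad
\nu_0=\log\Big(1+\frac1r\Big).
\]
The main theorem of \cite{YKK} states that $\cR(\Theta[s])=\cC sL+o(sL)$ as $\eta\to0$, and that a Bayes predictive density attains this value. Their second theorem states that the same accuracy is possible when $s$ is unknown.

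Our main contributions are the following.
\begin{itemize}
\item[(i)] Theorem \ref{thm:main} gives an explicit number $\cB_{n,s}$ such that
\[
\cR(\Theta[s])=\cB_{n,s}+s\eta^{\gamma+o(1)}\qquad\text{as }\eta\to0,
\]
uniformly in $s$, together with a Bayes predictive density whose maximum risk is of the same form. The remainder is bounded on both sides, so the exponent $\gamma$ is exact.
\item[(ii)] Theorem \ref{thm:adaptive} gives a predictive density that does not use $s$ and whose risk bound is larger only by an additive constant. It also identifies the best possible constant.
\end{itemize}
In particular, by Proposition \ref{prop:expansion},
\[
\cR(\Theta[s])=\cC sL+\cC s+\frac{r\gamma\nu_0^2}{2}\,\frac sL+O\Big(\frac s{L^2}+1\Big),
\]
and the series can be continued to any order. By Proposition \ref{prop:subopt}, the predictive densities in the two theorems of \cite{YKK} already miss the second term. Section \ref{sec:ext} adds an exact finite-sample solution for bounded means, and a result that does not need $\eta\to0$.

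\subsection{Literature review}

The comparison of predictive densities by Kullback--Leibler risk goes back to Aitchison \cite{Aitchison}. For Poisson models without sparsity, Komaki \cite{Komaki04} constructed shrinkage priors that improve on the Jeffreys prior. Li \cite{Li} and Li and Komaki \cite{LiKomaki} determined the minimax risk of that problem up to a factor $1.04$.

For sparse Gaussian models, Mukherjee and Johnstone \cite{MJ15,MJ22} found the leading term of the predictive minimax risk and procedures that attain it. Later work treats discrete priors \cite{GM}, rate-adaptive spike-and-slab priors \cite{Rockova} and the horseshoe prior \cite{ZR}. Higher-order minimax expansions for sparse Gaussian point estimation are studied in \cite{Johnstone94,GWM}. For sparse Poisson prediction the closest work is \cite{YKK}, and we know of no earlier result beyond its leading term.

Several ingredients of our construction have precedents. The spike strength $\nu_0$ and the use of an improper slab in this model come from \cite{YKK}. Using a discrete prior for small observations and a flat prior for large ones is an idea of \cite{MJ15}. The role of remote atoms of small mass in least favorable sparse priors is familiar from \cite{Johnstone94,MJ22}. Priors that first select a support of a given size are standard; see \cite{CvdV}. Minimax prediction is related to conditional mutual information in \cite{Komaki11}. Proposition \ref{prop:all} follows the minimax Bayes method of Donoho and Johnstone \cite{DJ}; what it adds is the bounded error. Our proofs do not use the theorems of \cite{YKK}.

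\subsection{Organization and notation}

Section \ref{sec:main} states and discusses the two theorems, and Section \ref{sec:ext} contains the extensions. The theorems are proved in Section \ref{sec:proofs} from lemmas that are proved in Section \ref{sec:aux}. Section \ref{sec:conclusion} concludes. The propositions are proved in Appendices \ref{app:A} and \ref{app:B}.

We write $P_\lambda(x)$ for the $\mathrm{Po}(\lambda)$ probability function, $b(m;s,a)$ for the $\mathrm{Bin}(s,a)$ probability function, and
\[
\ell(\lambda,\mu)=\KL(P_\lambda\|P_\mu)=\lambda\log(\lambda/\mu)-\lambda+\mu .
\]
Entropy and mutual information are denoted by $H$ and $I$. Put
\[
u(\lambda)=\e^{-r\lambda},\qquad v(\lambda)=\e^{-(r+1)\lambda},\qquad f=u-v .
\]
The function $f$ has its unique maximum $\cC$ at $\nu_0$, and $u(\nu_0)=\gamma$. The numbers of coordinates that are already occupied and newly occupied are
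\[
K=\#\{i:X_i>0\},\qquad J=\#\{i:X_i=0<Y_i\}.
\]
The Bayes predictive density of a possibly improper prior $\Pi$ is $q_\Pi$. For a finitely supported probability measure $\Pi$ we use the standard identities
\begin{equation}\label{eq:bayes}
\begin{split}
\int R(\theta,q_\Pi)\,d\Pi&=I(\theta;Y\mid X),\\
\int R(\theta,\hat q)\,d\Pi&=\int R(\theta,q_\Pi)\,d\Pi+\Ep\,\KL\{q_\Pi(\cdot\mid X)\|\hat q(\cdot;X)\}.
\end{split}
\end{equation}

A number $\alpha\in(0,\gamma)$ is fixed. Unless stated otherwise, the positive constants $c,C$, which may change from line to line, and the constants in $O(\cdot)$ depend only on $r$ and $\alpha$. ``For small $\eta$'' means for all $n$ and $s$ with $1\le s\le\eta_0n$, where $\eta_0$ is such a constant.

\section{Predictive density for sparse Poisson models}\label{sec:main}

\subsection{Main results}

For a measure $G$ on $[0,\infty)$, let $\Pi_s[G]$ be the prior that selects $s$ coordinates uniformly at random, puts the product measure $G^{\otimes s}$ on them, and sets the others to zero. Define
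\[
g(m)=\log\binom{n-s+m}{m},\qquad h(a)=\sum_{m=0}^sb(m;s,a)g(m),
\]
and
\[
B_{n,s}(\mu)=h(\e^{-r\mu})-h(\e^{-(r+1)\mu}),\qquad \cB_{n,s}=\max_{\mu>0}B_{n,s}(\mu).
\]
The maximum exists because $B_{n,s}$ is continuous, nonnegative, and tends to zero at $0$ and at $\infty$. Let $\nu=\nu_{n,s}$ be a maximizer. We shall see that $B_{n,s}(\mu)$ is the Bayes risk of $\Pi_s[\delta_\mu]$, where $\delta_\mu$ is the point mass at $\mu$. Finally, for $\mu,w>0$, consider the improper slab
\[
G_{\mu,w}(d\lambda)=\delta_\mu(d\lambda)+w\,1_{(0,\infty)}(\lambda)\,d\lambda .
\]

\begin{theorem}\label{thm:main}
Fix $r\in(0,\infty)$ and $\alpha\in(0,\gamma)$. For small $\eta$,
\[
s\eta^\gamma\exp\big(-C\sqrt{L\log L}\big)\ \le\ \cR(\Theta[s])-\cB_{n,s}\ \le\ Cs\eta^\alpha .
\]
Moreover, the Bayes predictive density $q^*$ based on $\Pi_s[G_{\nu,\eta^\gamma}]$ satisfies
\[
\sup_{\theta\in\Theta[s]}R(\theta,q^*)\le\cB_{n,s}+Cs\eta^\alpha .
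\]
\end{theorem}

Neither $\cB_{n,s}$ nor $q^*$ depends on $\alpha$, so the remainder is $s\eta^{\gamma+o(1)}$. The proof starts from an exact formula for the risk of $q_{\Pi_s[G]}$. The formula has one term that is not a sum over coordinates, and we bound this term by such a sum, with equality when all $s$ means equal $\nu$.

The second theorem concerns unknown $s$. The univariate Bayes predictive density of $G_{\mu,w}$ is
\begin{equation}\label{eq:qmw}
q_{\mu,w}(y\mid x)=\frac{rP_{r\mu}(x)P_\mu(y)+w\,q_{\mathrm U}(y\mid x)}{rP_{r\mu}(x)+w},
\qquad
q_{\mathrm U}(y\mid x)=\binom{x+y}{y}\frac{r^{x+1}}{(r+1)^{x+y+1}} .
\end{equation}
For $t\ge0$, let $\mu(t)$ be the solution in $[\nu_0,2\nu_0]$ of
\begin{equation}\label{eq:fixed}
\mu=F_t(\mu):=\nu_0+\log\frac{t+(r+1)\mu}{t+r\mu}.
\end{equation}
It exists and is unique because $F_t$ is a contraction of this interval; see the proof of Lemma \ref{lem:hatL}. Using only the statistic $K$, define
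\begin{gather*}
\hat L=\min\big\{t\ge0: n\e^{-t}\{1-u(\mu(t))\}\le K+1\big\},\\
\hat\mu=\mu(\hat L),\qquad \hat w=\e^{-\gamma\hat L},\qquad \hat p=\frac{f(\hat\mu)}{1-v(\hat\mu)} .
\end{gather*}
With $K$ and $J$ computed from $(x,y)$, let
\begin{equation}\label{eq:qtilde}
\tilde q(y;x)=\frac{\binom{K+J}{J}\hat p^{J}(1-\hat p)^{K+1}}{\binom{n-K}{J}}
\prod_{i:\,x_i=0<y_i}\frac{P_{\hat\mu}(y_i)}{1-\e^{-\hat\mu}}
\prod_{i:\,x_i>0}q_{\hat\mu,\hat w}(y_i\mid x_i).
\end{equation}
The sum of $\tilde q$ over $y$ is the probability that a negative binomial variable is at most $n-K$. Let $\hat q_{\mathrm{ad}}\ge\tilde q$ be the normalization of $\tilde q$, and put
\[
\Delta=\frac12\log\Big\{1+\frac1{r(1-\gamma)}\Big\}.
\]

\begin{theorem}\label{thm:adaptive}
Fix $r\in(0,\infty)$ and $\alpha\in(0,\gamma)$. For small $\eta$,
\begin{equation}\label{eq:adupper}
\sup_{\theta\in\Theta[s]}R(\theta,\hat q_{\mathrm{ad}})\le\cR(\Theta[s])+\Delta+C\Big(\frac1{\sqrt s}+\frac1{\log L}+s\eta^\alpha\Big).
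\end{equation}
The constant $\Delta$ is optimal. Precisely, let $\beta<\gamma/(1+\gamma)$, and let $s_n\to\infty$ and $s_n'$ be integers with $2s_n\le s_n'\le n^\beta$. Then
\begin{equation}\label{eq:price}
\lim_{n\to\infty}\ \inf_{\hat q}\ \max_{s_n\le s\le s_n'}\Big\{\sup_{\theta\in\Theta[s]}R(\theta,\hat q)-\cR(\Theta[s])\Big\}=\Delta,
\end{equation}
and $\hat q_{\mathrm{ad}}$ attains the limit.
\end{theorem}

For example, if $r=1$, then $\gamma=1/2$ and $\cC=1/4$. The remainder in Theorem \ref{thm:main} tends to zero for $s\le n^\beta$ with $\beta<1/3$, and the price of adaptation is $\frac12\log3$.

\subsection{Discussions}

\subsubsection{Expansion of the minimax risk}

The next proposition turns Theorem \ref{thm:main} into an expansion. Let
\[
\Psi(t)=\max_{\mu>0}\{(t+1)f(\mu)-\mu f'(\mu)\}.
\]

\begin{proposition}\label{prop:expansion}
For small $\eta$,
\[
\cR(\Theta[s])=s\Psi(L)-\frac{\nu_0-\cC}2+O\big(s^{-1/2}+L^{-1}+s\eta^\alpha\big).
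\]
For large $t$, the function $\Psi(t)-\cC t$ is a convergent power series in $1/t$, and
\[
\Psi(t)=\cC t+\cC+\frac{r\gamma\nu_0^2}{2t}+O(t^{-2}).
\]
If $s$ is fixed and $n\to\infty$, then
\[
\cR(\Theta[s])=\cC s\log n-\sum_{m=0}^s\{b(m;s,\gamma)-b(m;s,\gamma-\cC)\}\log m!+o(1).
\]
\end{proposition}

No term of order $s\log L$ appears. For $s=1$ we have $B_{n,1}(\mu)=f(\mu)\log n$, and Theorem \ref{thm:main} reads $\cR(\Theta[1])=\cC\log n+n^{-\gamma+o(1)}$.

\subsubsection{Spike-and-slab priors}

\textit{Computation}: Both predictive densities can be sampled exactly. For $q^*$, add to the $K$ occupied coordinates $s-K$ others chosen uniformly at random. Draw from (\ref{eq:qmw}) at these $s$ coordinates and put zero elsewhere. For $\hat q_{\mathrm{ad}}$, draw $J$ from the negative binomial distribution in (\ref{eq:qtilde}) conditioned on $J\le n-K$. Put zero-truncated Poisson counts at $J$ random unoccupied coordinates, and draw from (\ref{eq:qmw}) at the occupied ones.

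\textit{Choice of the slab}: The two theorems of \cite{YKK} use the product prior
\[
\prod_{i=1}^n\{\delta_0(d\theta_i)+\omega\theta_i^{\kappa-1}d\theta_i\},
\]
where $\omega$ is $\eta$ or an estimate of it. Denote its Bayes predictive density by $q^{\mathrm{pow}}_{\omega,\kappa}$. No choice of $\omega$ makes it minimax to second order.

\begin{proposition}\label{prop:subopt}
Fix $\kappa>0$. There are $c,\eta_0>0$, depending only on $r$ and $\kappa$, such that for $\eta\le\eta_0$ and every possibly data-dependent $\omega>0$,
\[
\sup_{\theta\in\Theta[s]}R(\theta,q^{\mathrm{pow}}_{\omega,\kappa})\ge\cR(\Theta[s])+cs .
\]
\end{proposition}

In contrast, the excess of $\hat q_{\mathrm{ad}}$ over the minimax risk is $O(1+s\eta^\alpha)$.

\textit{The exponent $\gamma$}: The following informal calculation may help in reading the proof. A coordinate with a large mean $\lambda$ is nearly sure to be occupied, which saves the predictor about $\cC L$. Predicting it by $P_\nu$ costs $\ell(\lambda,\nu)$. Predicting it by a slab component of weight $w$ costs about $\log(1/w)-r\ell(\lambda,\nu)$. The smaller of the two costs is at most $\log(1/w)/(r+1)$, and this equals the saving when $w=\eta^\gamma$.

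\section{Extensions}\label{sec:ext}

We consider two variations of the problem. In the first, the remainder of Theorem \ref{thm:main} disappears. In the second, the sparsity level is unrestricted.

\subsection{Bounded means}

Let $\Theta[s,\Lambda]=\{\theta\in\Theta[s]:\max_i\theta_i\le\Lambda\}$, and let $\cR(\Theta[s,\Lambda])$ be the corresponding minimax risk.

\begin{proposition}\label{prop:bounded}
Fix $\varepsilon\in(0,1)$. There is $\eta_0>0$, depending only on $r$ and $\varepsilon$, with the following property for $\eta\le\eta_0$. If $2\nu_0\le\Lambda\le(1-\varepsilon)\cC L/\log L$, then
\[
\cR(\Theta[s,\Lambda])=\cB_{n,s},
\]
the prior $\Pi_s[\delta_\nu]$ is least favorable, and its Bayes predictive density is minimax. If $\Lambda\ge(1+\varepsilon)\cC L/\log L$, then $\cR(\Theta[s,\Lambda])>\cB_{n,s}$.
\end{proposition}

\subsection{Arbitrary sparsity levels}

For a finitely supported probability measure $Q$ on $[0,\infty)$, let $\cI(Q)$ be its Bayes risk in the problem with $n=1$. Put
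\[
\cV(\eta)=\sup\{\cI(Q):Q(\{0\})\ge1-\eta\}.
\]
This quantity is less explicit than $\cB_{n,s}$. It determines the minimax risk up to a constant even when $s\eta^\gamma$ is large or $s$ is proportional to $n$.

\begin{proposition}\label{prop:all}
There is $C$, depending only on $r$, such that for all $1\le s\le n$,
\[
n\cV(s/n)-C\le\cR(\Theta[s])\le n\cV(s/n).
\]
\end{proposition}

\section{Proofs of main theorems}\label{sec:proofs}

\subsection{Supporting lemmas}

The predictive densities constructed above are permutation equivariant. When evaluating their risk at $\theta\in\Theta[s]$, we therefore label the coordinates so that $\theta_i=0$ for $i>s$. Some of $\theta_1,\ldots,\theta_s$ may also vanish. Put $N=n-s$ and
\[
M_0=\#\{i\le s:X_i=0\}=s-K,\qquad M_1=\#\{i\le s:X_i=Y_i=0\}=s-K-J .
\]
Each of $M_0$ and $M_1$ is a sum of $s$ independent Bernoulli variables, with means $u(\theta_i)$ and $v(\theta_i)$ respectively. Define
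\[
\Phi(\theta)=\Ep_\theta\{g(M_0)-g(M_1)\}.
\]
For a measure $G$ on $[0,\infty)$, let $q_G(y\mid x)$ be its univariate Bayes predictive density and $\rho_G(\lambda)$ the risk of $q_G$.

The first lemma is the exact risk formula.

\begin{lemma}\label{lem:identity}
Let $1\le s\le n$. Suppose that $G((0,\infty))>0$ and $\int P_{r\lambda}(x)\,G(d\lambda)<\infty$ for all $x$. Then, for $\theta\in\Theta[s]$,
\[
R(\theta,q_{\Pi_s[G]})=\Phi(\theta)+\sum_{i=1}^s\rho_G(\theta_i).
\]
If $G$ is a finitely supported probability measure, the Bayes risk of $\Pi_s[G]$ is
\[
s\cI(G)+h\Big(\int u\,dG\Big)-h\Big(\int v\,dG\Big).
\]
\end{lemma}

The next two lemmas describe $h$ and $\Phi$. Put $A(a)=h'(a)/s$.

\begin{lemma}\label{lem:A}
Let $1\le s\le n$. The function $A$ is nonincreasing, and for $0<a\le1$,
\begin{equation}\label{eq:Abounds}
L\le\log\Big(1+\frac N{sa+1-a}\Big)\le A(a)\le\log\Big(1+\frac N{sa}\Big)\le L-\log a .
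\end{equation}
If $\eta\le1/2$, then uniformly for $a$ in a compact subset of $(0,1)$,
\begin{equation}\label{eq:Aexp}
A(a)=L-\log a-\frac{1-a}{2sa}+O(s^{-3/2}+\eta).
\end{equation}
\end{lemma}

Define
\[
\varphi(t)=1-(r+1)\e^{-rt}+r\e^{-(r+1)t},\qquad
d(\lambda)=\min\{(\lambda-\nu)^2,1\},\qquad D=D(\theta)=\sum_{i=1}^sd(\theta_i).
\]

\begin{lemma}\label{lem:Phi}
For small $\eta$,
\begin{equation}\label{eq:nu}
\nu=\nu_0+\log\frac{A(v(\nu))}{A(u(\nu))}\in[\nu_0,\nu_0+C/L]\subset[\nu_0,2\nu_0].
\end{equation}
There is a number $\cA=\cC L+O(1)$ such that for all $\theta\in\Theta[s]$,
\begin{equation}\label{eq:Phi}
\Big|\Phi(\theta)-\cB_{n,s}+\cA\sum_{i=1}^s\varphi(\theta_i-\nu)\Big|\le CD(\theta).
\end{equation}
Further,
\begin{equation}\label{eq:phi}
cL\,d(\lambda)\le\cA\varphi(\lambda-\nu)\le CL\,d(\lambda)\quad(\lambda\ge0),\qquad
|\cA\varphi(\lambda-\nu)-\cC L|\le C\quad(\lambda>\sqrt L).
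\end{equation}
\end{lemma}

The fourth lemma concerns the slab. Write $\cL_{\mu,w}(\lambda,x)=\KL\{P_\lambda\|q_{\mu,w}(\cdot\mid x)\}$ and $\rho_{\mu,w}=\rho_{G_{\mu,w}}$.

\begin{lemma}\label{lem:slab}
Let $X_1\sim\mathrm{Po}(r\lambda)$. There are nonnegative functions $\psi_1(x)$ and $\psi_2(\lambda,x)$ such that the following hold for all $\mu\in[\nu_0,2\nu_0]$ and $w=\e^{-W}$ with $W\ge0$.
\begin{itemize}
\item[(a)] $\cL_{\mu,w}(\lambda,x)\le\ell(\lambda,\mu)+w^{\alpha/\gamma}\psi_1(x)$, and $\Ep\psi_1(X_1)\le C$ for $\lambda\le2\nu_0+1$.
\item[(b)] $\cL_{\mu,w}(\lambda,x)\le\ell(\lambda,\mu)+\psi_2(\lambda,x)$, and $\Ep\psi_2(\lambda,X_1)\le C$ for all $\lambda\ge0$.
\item[(c)] $\rho_{\mu,w}(\lambda)\le\{W-\frac14\log(1+W)\}/(r+1)+C$ for all $\lambda\ge0$.
\end{itemize}
In addition, the risk of $q_{\mathrm U}$ is at most $\nu_0$ for all $\lambda\ge0$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:proofmain}

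\subsubsection*{Step 1: Lower bound on $\cR(\Theta[s])$}

We add a remote atom to $\delta_\nu$. Put $\sigma=\sqrt{L\log L}$ and $\ell_*=\cC L+C_1\sigma$, where $C_1$ is chosen below. Define $\lambda_*>\nu$ by $\ell(\lambda_*,\nu)=\ell_*$, and let
\[
w=\e^{-(r+1)\ell_*},\qquad G=(1-w)\delta_\nu+w\delta_{\lambda_*}.
\]
For fixed $C_1$,
\begin{equation}\label{eq:lambdastar}
\lambda_*\sim\cC L/\log L\qquad\text{as }\eta\to0 .
\end{equation}
Hence, once $\eta$ is small enough in terms of $C_1$ and $r$, we have $w\le1/2$, $\lambda_*>\sqrt L$ and $\lambda_*\log^2(\lambda_*/\nu)\le2\cC\sigma^2$. The constants $C$ in the rest of this step do not depend on $C_1$.

By the Bayes formula,
\[
q_G(y\mid x)\le P_\nu(y)+2w\frac{P_{r\lambda_*}(x)}{P_{r\nu}(x)}P_{\lambda_*}(y).
\]
Let $X_1\sim\mathrm{Po}(r\lambda_*)$ and $Y_1\sim\mathrm{Po}(\lambda_*)$. Put $\zeta_0=(X_1-r\lambda_*)\log(\lambda_*/\nu)$ and $\zeta_1=(Y_1-\lambda_*)\log(\lambda_*/\nu)$. The log likelihood ratios of $\lambda_*$ against $\nu$ are $r\ell_*+\zeta_0$ for $X_1$ and $\ell_*+\zeta_1$ for $Y_1$. Therefore
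\[
\frac{q_G(Y_1\mid X_1)}{P_{\lambda_*}(Y_1)}\le\e^{-\ell_*}(\e^{-\zeta_1}+2\e^{\zeta_0})\le3\e^{-\ell_*+|\zeta_0|+|\zeta_1|}.
\]
Since $\Ep\zeta_0^2+\Ep\zeta_1^2\le C\sigma^2$, we get $\rho_G(\lambda_*)\ge\ell_*-C\sigma$.

Under $\Pi_s[G]$ the expected number of coordinates equal to $\lambda_*$ is $sw$. By Lemma \ref{lem:identity}, (\ref{eq:Phi}), (\ref{eq:phi}) and $\rho_G(\nu)\ge0$, the Bayes risk of $\Pi_s[G]$ is at least
\[
\cB_{n,s}-sw(\cC L+C)+sw(\ell_*-C\sigma).
\]
For a large enough $C_1$ this is at least $\cB_{n,s}+sw$. As $w=\eta^\gamma\e^{-(r+1)C_1\sigma}$, the lower bound follows.

\subsubsection*{Step 2: Upper bound on $\cR(\Theta[s])$}

We first treat the coordinates $i\le s$ with $\theta_i\le\sqrt L$, in a form that also serves for Theorem \ref{thm:adaptive}. Let $\tilde\mu\in[\nu_0,2\nu_0]$ and $0<\tilde w\le\min(1,C\eta^\gamma)$ be any functions of $X$. Let $\cL_i$ be either $\cL_{\tilde\mu,\tilde w}(\theta_i,X_i)$ or $\ell(\theta_i,\tilde\mu)$, where the choice may depend on $X$. The pointwise bounds of Lemma \ref{lem:slab}(a) and (b) apply to $\cL_i$ in both cases.

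If $\theta_i\le\nu+1$, then part (a) and $\ell(\lambda,\mu)\le(\lambda-\mu)^2/\mu$ give
\[
\Ep_\theta\cL_i\le Cd(\theta_i)+C\Ep_\theta(\tilde\mu-\nu)^2+C\eta^\alpha .
\]
If $\nu+1<\theta_i\le\sqrt L$, then $d(\theta_i)=1$ and part (b) gives $\Ep_\theta\cL_i\le C\sqrt L\log L$. Comparing with (\ref{eq:phi}), we obtain for small $\eta$
\begin{equation}\label{eq:small}
\Ep_\theta\cL_i-\cA\varphi(\theta_i-\nu)\le-cL\,d(\theta_i)+C\Ep_\theta(\tilde\mu-\nu)^2+C\eta^\alpha
\qquad(\theta_i\le\sqrt L).
\end{equation}

Now take $\tilde\mu=\nu$ and $\tilde w=\eta^\gamma$. If $\theta_i>\sqrt L$, then $d(\theta_i)=1$. Lemma \ref{lem:slab}(c) with $W=\gamma L=(r+1)\cC L$, together with (\ref{eq:phi}), gives for small $\eta$
\[
\rho_{\nu,\eta^\gamma}(\theta_i)-\cA\varphi(\theta_i-\nu)\le-c\log L\qquad(\theta_i>\sqrt L).
\]
Sum these inequalities over $i\le s$, and use Lemma \ref{lem:identity} and (\ref{eq:Phi}). For small $\eta$ we get
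\[
R(\theta,q^*)\le\cB_{n,s}-(c\log L-C)D+Cs\eta^\alpha\le\cB_{n,s}+Cs\eta^\alpha .
\]
This proves both upper bounds of the theorem. \qed

\subsection{Proof of Theorem \ref{thm:adaptive}}

\subsubsection{Supporting lemmas: properties of $\hat L$ and of binomial likelihoods}

Let $K^{(i)}=\#\{j\ne i:X_j>0\}$.

\begin{lemma}\label{lem:hatL}
The following hold for small $\eta$ and $\theta\in\Theta[s]$.
\begin{itemize}
\item[(a)] $|\nu-\mu(L)|\le C(s^{-1}+\eta)/L$, and $|\mu(t)-\mu(L)|\le C|t-L|/\{(1+t)L\}$ for $t\ge0$.
\item[(b)] $L-C\le\hat L\le L+s/(K+1)$ for every value $K\in\{0,\ldots,s\}$.
\item[(c)] $s\Ep_\theta(\hat\mu-\nu)^2\le C(D+L^{-2}+s^{-1}+s\eta^2)$.
\item[(d)] $\sum_{i:\theta_i>\sqrt L}\Ep_\theta\{s/(K^{(i)}+1)\}\le CD$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:binomial}
Let $M$ be a sum of independent Bernoulli variables with means $a_1,\ldots,a_s$. Let a number $a$ and a random variable $\hat a$, which may depend on $M$, lie in a fixed compact subinterval of $(0,1)$. Put $\delta=\{\sum_i(a_i-a)^2\}^{1/2}$ and $\epsilon=s\Ep(\hat a-a)^2$. Then
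\[
\Big|\Ep\{-\log b(M;s,\hat a)\}-\frac12\log\{2\pi\e\,sa(1-a)\}\Big|\le C(s^{-1/2}+\delta^2+\epsilon+\sqrt\epsilon),
\]
where $C$ depends only on the subinterval.
\end{lemma}

\subsubsection{Proving Theorem \ref{thm:adaptive}}

\textit{Step 1: Lower bound in (\ref{eq:price}).}
Statement (\ref{eq:price}) does not involve $\alpha$, so in proving it we may choose $\alpha<\gamma$ with $\alpha/(1+\alpha)>\beta$. Then $s(s/n)^\alpha\to0$ uniformly in $s\le n^\beta$.

In this step write $S=s_n$, $\eta=S/n$, $L=\log(n/S)$ and $\mu=\mu(L)$. Put
\[
\omega=\min(S^{1/4},L)\to\infty,\qquad m=\lceil\omega\sqrt S\rceil=o(S).
\]
Draw $\Sigma$ uniformly from $\{S+1,\ldots,S+m\}$, and then draw $\theta$ from $\Pi_\Sigma[\delta_\mu]$. Since $\Sigma$ is a function of $\theta$, the chain rule, (\ref{eq:bayes}) and Lemma \ref{lem:identity} show that the Bayes risk is
\begin{equation}\label{eq:chain}
I(\theta;Y\mid X)=\Ep B_{n,\Sigma}(\mu)+I(\Sigma;X,Y)-I(\Sigma;X).
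\end{equation}

For $S<s\le S+m$, Lemma \ref{lem:hatL}(a) gives
\[
|\nu_{n,s}-\mu|\le C\Big(\frac{S^{-1}+\eta}{L}+\frac m{SL^2}\Big).
\]
Apply (\ref{eq:Phi}) and (\ref{eq:phi}) to the vector with $s$ entries equal to $\mu$. This yields
\[
\cB_{n,s}-B_{n,s}(\mu)\le CSL(\nu_{n,s}-\mu)^2\le C\Big(\frac{S^{-1}+S\eta^2}L+\frac{\omega^2}{L^3}\Big)=o(1).
\]
By Theorem \ref{thm:main}, the first term of (\ref{eq:chain}) is thus at least $\Ep\,\cR(\Theta[\Sigma])-o(1)$.

Given $\Sigma$ and $K$, the occupied coordinates form a uniformly random set of size $K$, and their counts are independent zero-truncated $\mathrm{Po}(r\mu)$ variables. This conditional law does not involve $\Sigma$, so $I(\Sigma;X)=I(\Sigma;K)$. In the same way $I(\Sigma;X,Y)=I(\Sigma;K+J)$. It therefore suffices to evaluate $I(\Sigma;Z)$ for $Z\mid\Sigma\sim\mathrm{Bin}(\Sigma,p)$, with $p=1-u(\mu)$ or $p=1-v(\mu)$.

Lemma \ref{lem:binomial} with $\delta=\epsilon=0$ gives $H(Z\mid\Sigma)=\frac12\log\{2\pi\e\,Sp(1-p)\}+o(1)$. Since $\sum_{s\ge k}b(k;s,p)=1/p$, we have $\Pr(Z=k)\le1/(mp)$, and so $H(Z)\ge\log(mp)$.

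For the reverse bound, let $\tau=\sqrt{S\omega}$, and let $\mathrm{dist}(k)$ be the distance from $k$ to the interval $[pS,p(S+m)]$. Compare the law of $Z$ with the law on $\mathbb Z$ proportional to $\exp\{-\mathrm{dist}(k)/\tau\}$, whose normalizing constant is at most $mp+2\tau+3$. As $\Ep\,\mathrm{dist}(Z)\le\Ep|Z-p\Sigma|\le\sqrt{2S}$, nonnegativity of the Kullback--Leibler divergence gives
\[
H(Z)\le\log(mp+2\tau+3)+\sqrt{2S}/\tau=\log(mp)+o(1).
\]
Consequently
\[
I(\Sigma;Z)=\log\frac m{\sqrt{2\pi\e S}}+\frac12\log\frac p{1-p}+o(1).
\]
Since $\mu\to\nu_0$, the difference $I(\Sigma;X,Y)-I(\Sigma;X)$ converges to
\begin{equation}\label{eq:Delta}
\frac12\log\frac{u(\nu_0)\{1-v(\nu_0)\}}{v(\nu_0)\{1-u(\nu_0)\}}=\frac12\log\frac{r+1-r\gamma}{r(1-\gamma)}=\Delta .
\end{equation}
For any $\hat q$, the average of $\sup_{\theta\in\Theta[\Sigma]}R(\theta,\hat q)$ is at least the Bayes risk (\ref{eq:chain}). Hence the lower limit in (\ref{eq:price}) is at least $\Delta$.

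\medskip
\textit{Step 2: Decomposing the risk of $\hat q_{\mathrm{ad}}$.}
We return to a general $s$ with $\eta=s/n$ small, and fix $\theta\in\Theta[s]$. Write $\hat u=u(\hat\mu)$ and $\hat v=v(\hat\mu)$. For $i\le s$, let $\hat q_i=P_{\hat\mu}$ if $X_i=0$ and $\hat q_i=q_{\hat\mu,\hat w}(\cdot\mid X_i)$ otherwise. Put $\cL_i=\KL(P_{\theta_i}\|\hat q_i)$.

Cancelling factorials, and using $\e^{-\hat\mu}=\hat v/\hat u$ and $1-\hat p=(1-\hat u)/(1-\hat v)$, we find
\[
\frac{\binom{M_0}J}{\binom{n-K}J}=\e^{g(M_1)-g(M_0)},\qquad
\frac{\binom{K+J}J\hat p^J(1-\hat p)^{K+1}}{b(J;M_0,1-\e^{-\hat\mu})}=\frac{(1-\hat u)\,b(M_0;s,\hat u)}{(1-\hat v)\,b(M_1;s,\hat v)} .
\]
Thus (\ref{eq:qtilde}) can be written as
\[
\tilde q(Y;X)=\e^{g(M_1)-g(M_0)}\,\frac{(1-\hat u)\,b(M_0;s,\hat u)}{(1-\hat v)\,b(M_1;s,\hat v)}\,\prod_{i=1}^s\hat q_i(Y_i).
\]
Since $\hat q_{\mathrm{ad}}\ge\tilde q$,
\begin{equation}\label{eq:decomp}
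R(\theta,\hat q_{\mathrm{ad}})\le\Phi(\theta)+\sum_{i=1}^s\Ep_\theta\cL_i+T,\qquad
T:=\Ep_\theta\log\frac{(1-\hat v)\,b(M_1;s,\hat v)}{(1-\hat u)\,b(M_0;s,\hat u)} .
\end{equation}

\medskip
\textit{Step 3: Bounding the first two terms.}
Put $\epsilon=s\Ep_\theta(\hat\mu-\nu)^2$. Lemma \ref{lem:hatL}(b) gives $\hat w\le C\eta^\gamma$, so (\ref{eq:small}) applies whenever $\theta_i\le\sqrt L$.

Let $\theta_i>\sqrt L$. The contribution of $\{X_i=0\}$ to $\Ep_\theta\cL_i$ is at most $\e^{-r\theta_i}\max_{\mu\in[\nu_0,2\nu_0]}\ell(\theta_i,\mu)\le C$. On $\{X_i>0\}$, the triple $(\hat L,\hat\mu,\hat w)$ equals the triple $(L',\mu',w')$ computed from $K^{(i)}+1$ in place of $K$. The latter is independent of $X_i$. As the loss is nonnegative, this event contributes at most $\Ep_\theta\rho_{\mu',w'}(\theta_i)$.

Since $K^{(i)}+1\le s$, Lemma \ref{lem:hatL}(b) gives $L-C\le L'\le L+s/(K^{(i)}+1)$. Lemma \ref{lem:slab}(c) and (\ref{eq:phi}) now yield, for small $\eta$,
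\[
\Ep_\theta\cL_i-\cA\varphi(\theta_i-\nu)\le-c\log L+\cC\,\Ep_\theta\frac s{K^{(i)}+1}\qquad(\theta_i>\sqrt L).
\]
Summing over all $i\le s$, and using (\ref{eq:Phi}) and Lemma \ref{lem:hatL}(d), we get
\begin{equation}\label{eq:firsttwo}
\Phi(\theta)+\sum_{i=1}^s\Ep_\theta\cL_i\le\cB_{n,s}-c(\log L)D+C(D+\epsilon+s\eta^\alpha).
\end{equation}

\medskip
\textit{Step 4: Bounding $T$.}
Apply Lemma \ref{lem:binomial} to $(M_0,u(\nu),\hat u)$ and to $(M_1,v(\nu),\hat v)$. In both cases $\delta^2\le CD$ and $s\Ep(\hat a-a)^2\le C\epsilon$. Replacing $\hat\mu$ by $\nu$ in $\Ep_\theta\log\{(1-\hat v)/(1-\hat u)\}$ costs at most $C\sqrt\epsilon$. Hence
\[
T\le\frac12\log\frac{u(\nu)\{1-v(\nu)\}}{v(\nu)\{1-u(\nu)\}}+C(s^{-1/2}+D+\epsilon+\sqrt\epsilon).
\]
By (\ref{eq:nu}) and (\ref{eq:Delta}), the first term is $\Delta+O(1/L)$. Combine this with (\ref{eq:decomp}), (\ref{eq:firsttwo}) and Lemma \ref{lem:hatL}(c), noting that $s\eta^2$ and $\sqrt s\,\eta$ are at most $s\eta^\alpha$. We obtain
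\[
R(\theta,\hat q_{\mathrm{ad}})\le\cB_{n,s}+\Delta+C(s^{-1/2}+L^{-1}+s\eta^\alpha)+\big\{C\sqrt D+CD-c(\log L)D\big\}.
\]
For small $\eta$, the expression in braces is at most $C/\log L$ for every $D\ge0$. Since $\cB_{n,s}\le\cR(\Theta[s])$, this proves (\ref{eq:adupper}).

With $\alpha$ chosen as in Step 1, the error term in (\ref{eq:adupper}) tends to zero uniformly in $s_n\le s\le s_n'$. Together with Step 1, this proves (\ref{eq:price}). \qed

\section{Proofs of auxiliary lemmas}\label{sec:aux}

We use the following fact several times. If $M$ is a sum of independent Bernoulli variables with means $a_1,\ldots,a_k$, then $\Ep(1+M)^{-1}=\int_0^1\prod_i(1-a_it)\,dt$. Hence
\begin{equation}\label{eq:inverse}
\Ep\frac1{1+M}\le\frac1{\Ep M},\qquad\text{and}\qquad
\Ep\frac1{1+M}\le\frac1{(k+1)a}\quad\text{if all }a_i\ge a,\ 0<a\le1.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
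Put $m_G(x)=\int P_{r\lambda}(x)\,G(d\lambda)$ and $m_G(x,y)=\int P_{r\lambda}(x)P_\lambda(y)\,G(d\lambda)$. These are positive and finite. A set of $s$ coordinates contributes to the marginal density at $X$ only if it contains the support of $X$. There are $\binom{n-K}{s-K}=\e^{g(M_0)}$ such sets, and each contributes $\binom ns^{-1}\prod_{i\le s}m_G(X_i)$. Likewise, the marginal density at $(X,Y)$ is $\binom ns^{-1}\e^{g(M_1)}\prod_{i\le s}m_G(X_i,Y_i)$. Thus, almost surely under $\theta$,
\[
q_{\Pi_s[G]}(Y\mid X)=\e^{g(M_1)-g(M_0)}\prod_{i=1}^sq_G(Y_i\mid X_i).
\]
Since $q(Y\mid\theta)=\prod_{i\le s}P_{\theta_i}(Y_i)$, the risk formula follows. If $\theta_1,\ldots,\theta_s$ are independent draws from $G$, then $M_0\sim\mathrm{Bin}(s,\int u\,dG)$ and $M_1\sim\mathrm{Bin}(s,\int v\,dG)$. This gives the Bayes risk.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:A}]
Let $M\sim\mathrm{Bin}(s-1,a)$. Differentiating $h$ gives
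\begin{equation}\label{eq:Aformula}
A(a)=\Ep\{g(M+1)-g(M)\}=\Ep\log\Big(1+\frac N{1+M}\Big),
\end{equation}
which is nonincreasing in $a$. The second inequality of (\ref{eq:Abounds}) follows from the convexity of $x\mapsto\log(1+N/x)$. The third follows from the concavity of the logarithm and (\ref{eq:inverse}). The first and the last follow from $1+N/s=1/\eta$.

For (\ref{eq:Aexp}), note that $\log(N+1+M)=\log n+O(\eta)$. Put $Z=(1+M)/(sa)-1$, so that $A(a)=L-\log a-\Ep\log(1+Z)+O(\eta)$. We have
\[
\Ep Z=\frac{1-a}{sa},\qquad \Ep Z^2=\frac{1-a}{sa}+O(s^{-2}),\qquad \Ep|Z|^3=O(s^{-3/2}).
\]
On $\{Z\ge-1/2\}$ we have $\log(1+Z)=Z-Z^2/2+O(|Z|^3)$. The complementary event has probability at most $\e^{-cs}$ by Hoeffding's inequality, and on it $|Z|\le1$ and $|\log(1+Z)|\le\log s$. Therefore $\Ep\log(1+Z)=(1-a)/(2sa)+O(s^{-3/2})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Phi}]
We have $B_{n,s}(\mu)=s\int_{v(\mu)}^{u(\mu)}A(a)\,da$. By (\ref{eq:Abounds}), this lies between $sLf(\mu)$ and $sLf(\mu)+s$. Hence $f(\nu)\ge\cC-1/L$, and $\nu\to\nu_0$ as $\eta\to0$, uniformly in $s$.

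Put $A_0=A(u(\nu))$ and $A_1=A(v(\nu))$, so that $L\le A_0\le A_1\le L+C$. The equation $B_{n,s}'(\nu)=0$ reads
\begin{equation}\label{eq:stationary}
rA_0u(\nu)=(r+1)A_1v(\nu),
\end{equation}
which gives (\ref{eq:nu}). Define $\cA=A_0u(\nu)/(r+1)$. Then $\cA=\cC L+O(1)$.

Since $\varphi(0)=0$ and $\varphi'(t)=r(r+1)\e^{-rt}(1-\e^{-t})$, the ratio $\varphi(t)/\min(t^2,1)$ is bounded above and away from zero for $t\ge-2\nu_0$, $t\ne0$. Also $0\le1-\varphi(t)\le(r+1)\e^{-rt}$ for $t\ge0$. These facts give (\ref{eq:phi}).

To prove (\ref{eq:Phi}), let $\bar h(a_1,\ldots,a_s)=\Ep g(M)$, where $M$ is a sum of independent Bernoulli variables with means $a_i$. This function is affine in each variable. By (\ref{eq:Aformula}), its first partial derivatives at $(a,\ldots,a)$ all equal $A(a)$. For $i\ne j$,
\[
\partial_i\partial_j\bar h=\Ep\{g(M'+2)-2g(M'+1)+g(M')\},
\]
where $M'$ omits the $i$-th and $j$-th summands, and
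\[
|g(m+2)-2g(m+1)+g(m)|=\log\frac{m+2}{m+1}-\log\frac{N+m+2}{N+m+1}\le\frac1{m+1}.
\]
Let $0<a\le1$ and $0\le\tau<1$. Every coordinate of $(1-\tau)(a,\ldots,a)+\tau(a_1,\ldots,a_s)$ is at least $(1-\tau)a$. So at this point (\ref{eq:inverse}) gives $|\partial_i\partial_j\bar h|\le1/\{(s-1)(1-\tau)a\}$. The factor $1-\tau$ cancels the weight in the integral form of Taylor's remainder, and we obtain
\begin{equation}\label{eq:taylor}
\Big|\bar h(a_1,\ldots,a_s)-h(a)-A(a)\sum_i(a_i-a)\Big|
\le\frac{\sum_{i\ne j}|a_i-a||a_j-a|}{(s-1)a}\le\frac1a\sum_i(a_i-a)^2 .
\end{equation}
For $s=1$ the left side is zero.

Apply (\ref{eq:taylor}) with $(a_i,a)=(u(\theta_i),u(\nu))$ and with $(a_i,a)=(v(\theta_i),v(\nu))$, and subtract. Both remainders are at most $CD$, because $u$ and $v$ are bounded and Lipschitz on $[0,\infty)$. By (\ref{eq:stationary}), the linear terms are
\[
A_0\{u(\theta_i)-u(\nu)\}-A_1\{v(\theta_i)-v(\nu)\}=-\cA\varphi(\theta_i-\nu).
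\]
This proves (\ref{eq:Phi}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slab}]
Let $Y_1\sim\mathrm{Po}(\lambda)$ be independent of $X_1$, and let $\cL_{\mathrm U}(\lambda,x)$ be the loss of $q_{\mathrm U}$. From (\ref{eq:qmw}),
\[
\frac{P_\lambda(Y_1)}{q_{\mathrm U}(Y_1\mid X_1)}=\frac{r+1}r\,\frac{P_{(r+1)\lambda}(X_1+Y_1)}{P_{r\lambda}(X_1)} .
\]
Therefore $\Ep\cL_{\mathrm U}(\lambda,X_1)=\nu_0+H(X_1)-H(X_1+Y_1)\le\nu_0$. This is the last assertion.

Write $\ell=\ell(\lambda,\mu)$, $\xi=\xi(x)=\log[w/\{rP_{r\mu}(x)\}]$ and $\xi_-=\max(-\xi,0)$. The weights of $P_\mu$ and $q_{\mathrm U}$ in (\ref{eq:qmw}) are $1/(1+\e^\xi)$ and $1/(1+\e^{-\xi})$. Keeping one component at a time gives
\begin{equation}\label{eq:twobounds}
\cL_{\mu,w}(\lambda,x)\le\min\{\ell+\log(1+\e^\xi),\ \cL_{\mathrm U}(\lambda,x)+\log(1+\e^{-\xi})\}.
\end{equation}
With $\tau=\alpha/\gamma<1$, we have $\log(1+\e^\xi)\le\e^{\tau\xi}/\tau$ and $\e^\xi\le wC^{x+1}x!$. So (a) holds with $\psi_1(x)=(C^{x+1}x!)^\tau/\tau$, whose expectation is bounded because $\sum_xC^x(x!)^{\tau-1}<\infty$ for every $C$.

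Considering the two signs of $\xi$ in (\ref{eq:twobounds}), we also get
\[
\cL_{\mu,w}(\lambda,x)\le\log2+\cL_{\mathrm U}(\lambda,x)+\min(\ell,\xi_-).
\]
This proves (b) with $\psi_2=\log2+\cL_{\mathrm U}$. It reduces (c) to a bound on $\Ep\min\{\ell,\xi_-(X_1)\}$. Since $\xi_-\le W+|\log r|$, we may assume that $W$ exceeds any given constant. There are three cases.

If $\lambda\le\sqrt W$, then $\ell\le C\sqrt W\log W$, which suffices.

Suppose that $\lambda\ge W$. For $x\ge rW/2$ we have $rP_{r\mu}(x)\le C^{x+1}/x!\le\e^{-W}$, and so $\xi_-(x)=0$. By Chebyshev's inequality, $\Pr(X_1<rW/2)\le4/(rW)$. Hence $\Ep\xi_-\le C$.

Suppose that $\sqrt W<\lambda<W$. A minimum is at most a weighted average, so $\min(\ell,\xi_-)\le(r\ell-\xi)_+/(r+1)$. Put $\zeta=(X_1-r\lambda)\log(\lambda/\mu)$. Then $\log\{P_{r\lambda}(X_1)/P_{r\mu}(X_1)\}=r\ell+\zeta$. Using $\max_xP_{r\lambda}(x)\le C\lambda^{-1/2}$, we get
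\[
r\ell-\xi=W+\log r+\log P_{r\lambda}(X_1)-\zeta\le W'-\zeta,\qquad W':=W-\tfrac14\log W+C\ge W/2 .
\]
Since $\Ep\zeta=0$ and $\Ep\zeta^4\le CW^2\log^4W$,
\[
\Ep(W'-\zeta)_+=W'+\Ep(\zeta-W')_+\le W'+\Ep\zeta^4/(W')^3\le W'+C .
\]
This proves (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hatL}]
The map $F_t$ sends $(0,\infty)$ into $[\nu_0,2\nu_0]$. On this interval,
\[
0\le\partial_\mu F_t=\frac t{\{t+(r+1)\mu\}(t+r\mu)}\le\frac1{(r+1)\nu_0}<1,\qquad
\partial_tF_t=\frac{-\mu}{\{t+(r+1)\mu\}(t+r\mu)} .
\]
Hence $\mu(t)$ is well defined and $-C(1+t)^{-2}\le\mu'(t)<0$. Integration gives the second bound in (a). By (\ref{eq:nu}) and (\ref{eq:Aexp}), $\nu=F_L(\nu)+O\{(s^{-1}+\eta)/L\}$. The contraction property then gives the first bound.

Put $\bar p=1-u(\mu(L))\in[1-\gamma,1]$. The function $\chi(t)=t-\log\{1-u(\mu(t))\}$ has derivative at least one, and $\chi(L)=\log\{n/(s\bar p)\}$. Moreover $\hat L$ is the least $t\ge0$ with $\chi(t)\ge\log\{n/(K+1)\}$. Therefore
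\begin{equation}\label{eq:between}
\hat L-L\ \text{ lies between }\ 0\ \text{ and }\ \log\frac{s\bar p}{K+1}.
\end{equation}
This implies (b).

Next, $\Ep_\theta K=\sum_{i\le s}\{1-u(\theta_i)\}$. The Cauchy--Schwarz inequality and (a) give
\begin{equation}\label{eq:EK}
|\Ep_\theta K-s\bar p|\le C\sqrt{sD}+C(1+s\eta)/L .
\end{equation}
So there is a constant $c_0>0$ such that, for small $\eta$, $D\le c_0s$ implies $\Ep_\theta K\ge\frac34s\bar p$.

If $D>c_0s$, then (c) holds because $\hat\mu$ is bounded. Let $D\le c_0s$. By Hoeffding's inequality the event $\{K+1<s\bar p/2\}$ has probability at most $\e^{-cs}$. It therefore contributes at most $C/s$ to $s\Ep_\theta\{\hat\mu-\mu(L)\}^2$. Off this event, (a) and (\ref{eq:between}) give $|\hat\mu-\mu(L)|\le C|K+1-s\bar p|/(sL)$. By (\ref{eq:EK}) and $\mathrm{Var}_\theta K\le s$, the corresponding contribution is at most $C(1+D+s\eta^2)/L^2$. Finally $s\{\nu-\mu(L)\}^2\le C(s^{-1}+s\eta^2)$ by (a). This proves (c).

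For (d), let $k$ be the number of $i$ with $\theta_i>\sqrt L$, and assume $k\ge1$. For small $\eta$ we have $k\le D$ and $\Ep_\theta K\ge k/2$. By (\ref{eq:inverse}),
\[
\Ep_\theta\frac1{K^{(i)}+1}\le\min\Big(1,\frac1{\Ep_\theta K^{(i)}}\Big)\le\frac2{1+\Ep_\theta K^{(i)}}\le\frac2{\Ep_\theta K}.
\]
So the sum in (d) is at most $2sk/\Ep_\theta K$. If $D\le c_0s$, this is at most $Ck\le CD$. Otherwise it is at most $4s\le CD$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:binomial}]
Put $Z=(M-sa)/\sqrt s$. For every value of $M$,
\begin{equation}\label{eq:stirling}
-\log b(M;s,a)=\frac12\log\{2\pi sa(1-a)\}+\frac{Z^2}{2a(1-a)}+O\Big(\frac{1+|Z|^3}{\sqrt s}\Big).
\end{equation}
When $|M/s-a|\le\frac12\min(a,1-a)$, this follows from Stirling's formula and a Taylor expansion. Otherwise every term is $O(s)$, while $|Z|^3/\sqrt s\ge cs$.

We have $|\Ep Z|\le\min(\delta,\sqrt s)$, $\mathrm{Var}\,Z=a(1-a)+O(\delta/\sqrt s)$ and $\Ep|Z-\Ep Z|^3\le C$. Hence
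\[
\Ep Z^2=a(1-a)+O(\delta^2+s^{-1}),\qquad \Ep|Z|^3/\sqrt s\le C(s^{-1/2}+\delta^2).
\]
Taking expectations in (\ref{eq:stirling}) proves the lemma when $\hat a=a$.

In general, $\partial_a\log b(M;s,a)=(M-sa)/\{a(1-a)\}$ gives
\[
|\log b(M;s,\hat a)-\log b(M;s,a)|\le C\{\sqrt s\,|Z||\hat a-a|+s(\hat a-a)^2\}.
\]
The expectation of the right side is at most $C\{\sqrt{(1+\delta^2)\epsilon}+\epsilon\}\le C(\sqrt\epsilon+\delta^2+\epsilon)$.
\end{proof}

\section{Discussion and conclusions}\label{sec:conclusion}

A prior that puts one common value on a random set of $s$ coordinates accounts for every logarithmic term of the sparse Poisson minimax risk. The true minimax risk is larger by $s(s/n)^{\gamma+o(1)}$, and this excess disappears when the means are kept below $(1-\varepsilon)\cC L/\log L$. At this accuracy the minimax criterion separates procedures that are equivalent to first order, and adaptation has a positive but bounded price.

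Some questions remain open. We identified the price of adaptation for $s\to\infty$ with $s\le n^\beta$ and $\beta<\gamma/(1+\gamma)$; for larger $s$ our upper bound contains the term $s\eta^\alpha$. We have not identified the bounded difference in Proposition \ref{prop:all}, nor computed the threshold $\eta_0$. The ratio $r$ is fixed throughout, and we have not treated the quasi-sparse and missing-data settings of \cite{YKK}.

\appendix

\section{Proofs of propositions in Section \ref{sec:main}}\label{app:A}

\subsection{Proof of Proposition \ref{prop:expansion}}

By Theorem \ref{thm:main} it suffices to expand $\cB_{n,s}$. Put
\[
\Psi_t(\mu)=\int_{v(\mu)}^{u(\mu)}(t-\log a)\,da=(t+1)f(\mu)-\mu f'(\mu).
\]
This function is positive and tends to zero at $0$ and $\infty$. Its stationarity equation is (\ref{eq:fixed}), so its unique maximizer is $\mu(t)$. Integrating (\ref{eq:Aexp}) gives, uniformly in $\mu\in[\nu_0,2\nu_0]$,
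\[
B_{n,s}(\mu)=s\Psi_L(\mu)-\tfrac12\{\mu-f(\mu)\}+O(s^{-1/2}+s\eta).
\]
Take $\mu=\nu$ for an upper bound on $\cB_{n,s}$, and $\mu=\mu(L)$ for a lower bound. Both points are $\nu_0+O(1/L)$, so the first assertion follows.

With $z=1/t$, equation (\ref{eq:fixed}) reads $\mu=\nu_0+\log[\{1+(r+1)\mu z\}/(1+r\mu z)]$. By the analytic implicit function theorem, $\mu(t)$ is analytic in $z$ near $0$, and $\mu(t)=\nu_0+\nu_0z+O(z^2)$. Substitute this in $\Psi(t)=\Psi_t(\mu(t))$, and use $f(\nu_0)=\cC$, $f'(\nu_0)=0$ and $f''(\nu_0)=-r\gamma$. This gives the assertions about $\Psi$.

For fixed $s$ we have $g(m)=m\log n-\log m!+o(1)$ for $m\le s$. Thus
\[
\cB_{n,s}=sf(\nu)\log n-\sum_{m=0}^s\{b(m;s,u(\nu))-b(m;s,v(\nu))\}\log m!+o(1).
\]
By (\ref{eq:nu}), $f(\nu)=\cC+O(L^{-2})$, $u(\nu)\to\gamma$ and $v(\nu)\to\gamma-\cC$. The last assertion follows. \qed

\subsection{Proof of Proposition \ref{prop:subopt}}

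Apply (\ref{eq:bayes}) with $\Pi=\Pi_s[\delta_\nu]$, whose Bayes risk is $\cB_{n,s}$. Given $X$, consider only the coordinates with $X_i=1$. Under $q_\Pi(\cdot\mid X)$, their future counts are independent with law $P_\nu$. Under $q^{\mathrm{pow}}_{\omega,\kappa}$, they are independent with a negative binomial law $Q_\kappa$, namely the Poisson mixture over the gamma distribution with shape $1+\kappa$ and rate $r$. This law does not depend on $\omega$.

Marginalization does not increase the Kullback--Leibler divergence, so
\[
\int R(\theta,q^{\mathrm{pow}}_{\omega,\kappa})\,d\Pi\ge\cB_{n,s}+sP_{r\nu}(1)\,\KL(P_\nu\|Q_\kappa).
\]
Since $Q_\kappa$ is not a Poisson law, the continuous function $\mu\mapsto P_{r\mu}(1)\KL(P_\mu\|Q_\kappa)$ has a positive minimum on $[\nu_0,2\nu_0]$. Theorem \ref{thm:main} gives $\cB_{n,s}\ge\cR(\Theta[s])-Cs\eta^{\gamma/2}$, and the claim follows. \qed

\section{Proofs for Section \ref{sec:ext}}\label{app:B}

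\subsection{Proof of Proposition \ref{prop:bounded}}

Suppose that $2\nu_0\le\Lambda\le(1-\varepsilon)\cC L/\log L$. The prior $\Pi=\Pi_s[\delta_\nu]$ is supported in $\Theta[s,\Lambda]$ and has Bayes risk $\cB_{n,s}$. By Lemma \ref{lem:identity} and (\ref{eq:Phi}),
\[
R(\theta,q_\Pi)-\cB_{n,s}\le\sum_{i=1}^s\{\ell(\theta_i,\nu)+Cd(\theta_i)-\cA\varphi(\theta_i-\nu)\}.
\]
If $\theta_i\le\sqrt L$, then $\ell(\theta_i,\nu)\le C\sqrt L(\log L)\,d(\theta_i)$. If $\sqrt L<\theta_i\le\Lambda$, then $\ell(\theta_i,\nu)\le(1-\varepsilon+o(1))\cC L$. By (\ref{eq:phi}), every summand is nonpositive once $\eta$ is small enough. So the maximum risk of $q_\Pi$ equals its Bayes risk, which proves the first part.

If $\Lambda\ge(1+\varepsilon)\cC L/\log L$, then by (\ref{eq:lambdastar}) the prior in Step 1 of Subsection \ref{sub:proofmain} is supported in $\Theta[s,\Lambda]$ once $\eta$ is small enough. Its Bayes risk exceeds $\cB_{n,s}$. \qed

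\subsection{Proof of Proposition \ref{prop:all}}

\subsubsection*{Step 1: Lower bound}

Every $Q$ in the definition of $\cV(\eta)$ has the form $(1-\eta)\delta_0+\eta G$ for a finitely supported probability measure $G$, and we may assume $G\ne\delta_0$. Put $a_0=\int u\,dG$ and $a_1=\int v\,dG$. In the univariate problem, let $Z$ indicate that $\theta_1$ was drawn from $G$. The chain rule gives
\[
\cI(Q)=\eta\cI(G)+H(Z\mid X_1)-H(Z\mid X_1,Y_1).
\]
A positive count implies $Z=1$. Hence the two conditional entropies are the values at $a_0$ and $a_1$ of
\[
a\mapsto(1-\eta+\eta a)\log(1-\eta+\eta a)-(1-\eta)\log(1-\eta)-\eta a\log(\eta a).
\]
Differentiating this function, we get
\begin{equation}\label{eq:IQ}
n\cI(Q)=s\cI(G)+s\int_{a_1}^{a_0}\log\Big(1+\frac N{sa}\Big)\,da .
\end{equation}
By Lemma \ref{lem:identity}, the Bayes risk of $\Pi_s[G]$ is $s\cI(G)+s\int_{a_1}^{a_0}A(a)\,da$. By (\ref{eq:Abounds}),
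\[
\log\Big(1+\frac N{sa}\Big)-A(a)\le\log\frac{sa+1}{sa}\le\frac1{sa}.
\]
Therefore
\[
\cR(\Theta[s])\ge n\cI(Q)-\log(a_0/a_1).
\]
It remains to find $Q$ with $\cI(Q)$ arbitrarily close to $\cV(\eta)$ and $a_0/a_1\le C$. By the last assertion of Lemma \ref{lem:slab}, every univariate Bayes risk is at most $\nu_0$. Put $L_0=4(\nu_0+1)/\cC$.

Suppose that $L\ge L_0$. Formula (\ref{eq:IQ}) gives $\cI(Q)\le\eta(\nu_0+1+La_0)$, and with $G=\delta_{\nu_0}$ it gives $\cV(\eta)\ge\eta\cC L$. So every $Q$ with $\cI(Q)\ge\cV(\eta)/2$ has $a_0\ge\cC/4$. Jensen's inequality gives $a_1\ge a_0^{1+1/r}$, and hence $a_0/a_1\le C$.

Suppose that $L<L_0$. Fix $\varepsilon\in(0,1/2)$ and take $Q'=(1-\eta)\delta_0+\eta G'$ with $\cI(Q')\ge(1-\varepsilon)\cV(\eta)$. Put $G=(1-\varepsilon)G'+\varepsilon\delta_1$, and let $Q$ correspond to $G$. Since $Q\ge(1-\varepsilon)Q'+\varepsilon\eta\delta_1$ and $\int\rho_Q\,dQ'\ge\cI(Q')$,
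\[
\cV(\eta)\ge\cI(Q)=\int\rho_Q\,dQ\ge(1-2\varepsilon)\cV(\eta)+\varepsilon\eta\rho_Q(1).
\]
Thus $\cI(Q)\ge(1-2\varepsilon)\cV(\eta)$ and $\rho_Q(1)\le2\nu_0\e^{L_0}$. On the other hand,
\[
\rho_Q(1)\ge\e^{-r}\KL\{P_1\|q_Q(\cdot\mid0)\}\ge\e^{-r}\{-\e^{-1}\log q_Q(1\mid0)-H(P_1)\}.
\]
So $q_Q(1\mid0)\ge c$, with $c$ independent of $\varepsilon$. By the Cauchy--Schwarz inequality and $\lambda^2v(\lambda)\le u(\lambda)$,
\[
c\le q_Q(1\mid0)=\frac{\eta\int\lambda v(\lambda)\,G(d\lambda)}{1-\eta+\eta a_0}\le\frac{\sqrt{a_1a_0}}{a_0}.
\]
Hence $a_0/a_1\le C$. Letting $\varepsilon\to0$ completes Step 1.

\subsubsection*{Step 2: Upper bound}

Let $t<\cR(\Theta[s])$. The set of functions $\hat q\ge0$ with $\sum_y\hat q(y;x)\le1$ for all $x$ is convex, and compact under pointwise convergence. On this set $R(\theta,\cdot)$ is convex, and lower semicontinuous by Fatou's lemma. Each such $\hat q$ lies below a predictive density, so the closed sets $\{\hat q:R(\theta,\hat q)\le t\}$, $\theta\in\Theta[s]$, have empty intersection. By compactness, the same is true when $\theta$ ranges over some finite set $\Theta_0\subset\Theta[s]$.

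The vectors in $\R^{\Theta_0}$ that dominate some risk vector form a nonempty convex set disjoint from $(-\infty,t]^{\Theta_0}$. A separating hyperplane gives a probability measure $\Pi$ on $\Theta_0$ such that $\int R(\theta,\hat q)\,d\Pi\ge t$ for every $\hat q$ with finite risk on $\Theta_0$.

Let $Q$ be the average of the $n$ marginals of $\Pi$. Then $Q(\{0\})\ge1-\eta$. Take
\[
\hat q(y;x)=\prod_{i=1}^n\{(1-\varepsilon)q_Q(y_i\mid x_i)+\varepsilon q_{\mathrm U}(y_i\mid x_i)\},
\]
where $q_Q(\cdot\mid x_i)$ is arbitrary if $x_i$ has marginal probability zero. This predictive density has finite risk, and so
\[
t\le n\cI(Q)-n\log(1-\varepsilon)\le n\cV(\eta)-n\log(1-\varepsilon).
\]
Letting $\varepsilon\to0$ and $t\uparrow\cR(\Theta[s])$ completes the proof. \qed

\end{document}
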